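# Affine stochastic second-order-cone complementarity problems: quadratically many ERM solutions and worst-case convergence exponents of order 1/n²

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Zhang introduced an expected residual minimization (ERM) model for stochastic second-order-cone complementarity problems. They showed that limits of solutions of its smoothing sample average approximations solve the model. We study how many isolated solutions there can be, and how slowly they can be approached, when the data are affine and there is one cone in $\mathbb R^n$.

For $n\ge 8$, we construct a model with exactly $\lfloor n/4\rfloor^2$ global optimal solutions. A second model has a unique solution, and its approximation error has exact order $(\mu^2+N^{-1/2})^{1/(2\lfloor n/4\rfloor^2-1)}$ in probability, where $\mu$ is the smoothing parameter and $N$ is the sample size. No estimator based on the samples has a better worst-case exponent in $N$. Both constructions use one uniform random variable, and every scenario matrix can be taken arbitrarily close to the identity.

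Conversely, for $n\ge3$, every affine model on one cone has at most $8n^2+3$ strict local minimizers, each with growth exponent at most $16n^2+16n+9$. The order $n^2$ is therefore sharp in both questions.

**MSC:** 90C33; 90C15; 90C31

**Keywords:** Second-order cone; Expected residual minimization; Sample average approximation; Number of solutions; Convergence rate

## 1 Introduction

Let
$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\ \|x_2\|\le x_1\},\qquad n\ge3 .$$
Given a random variable $\xi$ with values in a compact set $\Omega$, the stochastic second-order-cone complementarity problem (SSOCCP) asks for $w=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ such that
$$x\in\mathcal K^n,\quad y\in\mathcal K^n,\quad\langle x,y\rangle=0,\quad F(w,\xi)=0\ \text{ a.s.}\tag{1.1}$$
We call the problem *affine* if $F(\cdot,\xi)$ is affine with coefficients continuous in $\xi$. The basic case has $l=0$ and
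$$F(x,y,\xi)=M(\xi)x+q(\xi)-y.\tag{1.2}$$

Problem (1.1) is usually unsolvable. Following the ERM approach of Chen and Fukushima [2], Luo and Zhang [1] minimize $\mathbb E\|F\|^2$ plus the squared natural residual of $(x,y)$. They smooth the residual and sample the expectation. Their Theorems 3.1, 3.2, 4.1 and 4.2 identify the limits of global solutions and stationary points of the resulting problems, but give neither uniqueness nor a rate.

One might expect both for (1.2) when every scenario is strongly monotone. Indeed, if $M$ is positive definite and only $q$ is random, the model has a unique solution with quadratic growth, by the error bound for strongly monotone problems [6, Sect. 2.3]. We show that an arbitrarily small random part in $M$ changes this completely. For affine problems with $n\ge 8$, our results are as follows.

| Quantity | Attained with all $M(\xi)$ arbitrarily close to $I$ | Upper bound for every affine problem |
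|---|---|---|
| Number of strict local minimizers | $\lfloor n/4\rfloor^2$ global ones | $8n^2+3$ |
| Growth exponent at a strict local minimizer | $2\lfloor n/4\rfloor^2$, at a unique global one | $16n^2+16n+9$ |

Related ERM models for SSOCCP are studied in [3, 4], and [4] proves exponential convergence of a Monte Carlo approximation. Results of that type bound the probability of missing a fixed tolerance, whereas we study the dependence on the tolerance. Ye and Zhou [5] prove Lipschitz error bounds for deterministic problems under constraint qualifications.

For the trust-region subproblem, which also has a single norm constraint, the corresponding bounds are dimension-free. There is at most one local nonglobal minimizer [7], and the growth exponent is at most four [8]. General polynomial error bounds have exponents exponential in the dimension [9], and exponential examples exist [10]. Problems with a fixed number of quadratic constraints have polynomial algebraic complexity [11, 12]. We know of no published result that determines the order of either quantity in the table for the model of [1].

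Our upper bounds use critical point counting, as in [12], and polar curves, as in [13]. The main new step is the lower-bound construction, which encodes a polynomial of degree about $n^2/8$ in one cone. It resembles the baby-step giant-step evaluation of polynomials by Paterson and Stockmeyer [14]. We also use a standard unfolding argument [15] and Le Cam's two-point method [16]. That flat minima slow down empirical minimizers is well known; see, for example, [17].

Throughout, smooth means $C^\infty$, a quadratic polynomial has degree at most two, $e=(1,0,\dots,0)$, and $J=\operatorname{diag}(1,-1,\dots,-1)$. The projection of $v$ onto $\mathcal K^n$ is $[v]_+$.

Section 2 recalls the model. Section 3 treats the number of solutions and Sect. 4 the convergence rate. Sections 5 and 6 contain examples and a discussion.

## 2 The deterministic reformulation and its approximations

Put $v=x-y$ and
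$$\phi_0(x,y)=x-[v]_+,\qquad \phi_\mu(x,y)=\tfrac12\big[x+y-(v^2+4\mu^2e)^{1/2}\big],$$
where the square and square root are those of the Jordan algebra. The three problems of [1] are
$$\min_w\ \theta(w):=\mathbb E\|F(w,\xi)\|^2+\|\phi_0(x,y)\|^2,\tag{2.1}$$
$$\min_w\ \theta_\mu(w):=\mathbb E\|F(w,\xi)\|^2+\|\phi_\mu(x,y)\|^2,\tag{2.2}$$
$$\min_w\ \theta^N_\mu(w):=\frac1N\sum_{i=1}^N\|F(w,\xi^i)\|^2+\|\phi_\mu(x,y)\|^2,\tag{2.3}$$
where $\xi^1,\xi^2,\dots$ are independent copies of $\xi$. We have $\|\phi_\mu-\phi_0\|\le\mu$.

The complement of $\mathcal K^n\cup-\mathcal K^n$ is smoothly parametrized by
$$v=(\alpha-\beta,(\alpha+\beta)u),\qquad\alpha,\beta>0,\quad u\in\mathbb R^{n-1},\ \|u\|=1.\tag{2.4}$$
On this set, $[v]_+=\alpha(1,u)$ and $[v]_+-v=\beta(1,-u)$.

Let $\mathcal C=\{(P,P')\in\mathcal K^n\times\mathcal K^n:\langle P,P'\rangle=0\}$.

**Lemma 2.1** *Suppose that the problem is affine and $\theta$ has a strict local minimizer. Then there is a quadratic polynomial $h$ on $\mathbb R^{2n}$ such that the strict local minimizers of $\theta$ correspond bijectively to those of $h$ on $\mathcal C$. A local growth bound $h(c)-h(\bar c)\ge\gamma\|c-\bar c\|^E$ on $\mathcal C$, with $\gamma>0$ and $E\ge2$, implies a local growth bound for $\theta$ with the same exponent.*

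*Proof* The map $(x,y)\mapsto(c,\phi)$, with $c=([v]_+,[v]_+-v)$ and $\phi=\phi_0(x,y)$, is a bi-Lipschitz bijection onto $\mathcal C\times\mathbb R^n$. Its inverse is $(x,y)=c+(\phi,\phi)$.

In the variables $(c,\phi,z)$, the function $\theta$ is the restriction of a convex quadratic polynomial. Since there is a strict local minimizer, its Hessian in $(\phi,z)$ is positive definite. Completing the square writes $\theta$ as $h(c)$ plus a positive definite quadratic form in $(\phi,z)-T(c)$, where $T$ is affine. Both assertions follow. $\square$

We use the two-homogeneous Bézout theorem in the following form.

**Lemma 2.2** ([18]) *Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$. Suppose the $i$th equation has degrees at most $(d_i,d_i')$ in the two groups of variables. Then the number of isolated solutions is at most the coefficient of $U^aT^b$ in $\prod_i(d_iU+d_i'T)$.*

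The set $\mathcal C$ is the disjoint union of the origin and five smooth strata, each invariant under positive scaling. The critical points of a quadratic polynomial $h$ on these strata satisfy the following *Lagrange systems*.

* On $\{(P,sJP):P\in\operatorname{bd}\mathcal K^n\setminus\{0\},\ s>0\}$, the system is
$$\nabla_P\big[h(P,sJP)+\lambda P^TJP\big]=0,\qquad\partial_sh(P,sJP)=0,\qquad P^TJP=0.\tag{2.5}$$
In the groups $P$ and $(s,\lambda)$, the degrees are at most $(1,2)$ for the first $n$ equations, followed by $(2,1)$ and $(2,0)$.
* On the two strata where one vector is zero and the other is a nonzero boundary point, $s$ is absent. The degrees are at most $(1,1)$ for $n$ equations and $(2,0)$ for the constraint.
* On the two strata where one vector is interior, there are $n$ linear equations.

After almost any linear function is added to $h$, each system has a Jacobian of full row rank at every real solution belonging to its stratum. Indeed, the stationarity equations have surjective derivative with respect to the added function. The constraint does not involve that function and has gradient $2JP\ne0$. The assertion thus follows from Sard's theorem.

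The same argument applies to the systems for $h-\tau\ell$, where $\ell$ is a fixed linear function and $\tau$ is an extra unknown. We call such added linear functions *generic*.

## 3 Number of global optimal solutions

We say that a minimizer has *order* $2k$ if, in smooth local coordinates $(t,Y)$ centered at it, the objective equals a constant plus $t^{2k}+\|Y\|^2$.

Fix positive integers $k_1,\dots,k_r$ and distinct real numbers $s_1,\dots,s_r$. The next definition lets us carry minimizers of prescribed orders through a sequence of perturbations.

**Definition 3.1** Let $\Phi(p,s,X)$ and $g(s,X)$ be smooth real functions, where $p$ ranges over an open subset of a Euclidean space and $(s,X)\in\mathbb R\times\mathbb R^\nu$. The pair $(\Phi,g)$ is *regular at* $\bar p$ if the following conditions hold.

(R1) The set $\{g=0,\ \Phi(\bar p,\cdot)\le0\}$ consists of exactly $r$ points $(s_i,X_i)$.

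(R2) We have $\nabla_Xg(s_i,X_i)\neq0$, and $X_i$ is a local minimizer of $\Phi(\bar p,s_i,\cdot)$ on $\{g(s_i,\cdot)=0\}$ with positive definite Hessian on this hypersurface. It therefore continues to a smooth local minimizer $X_i(p,s)$, whose value we denote by $\psi_i(p,s)$.

(R3) The map
$$p\longmapsto\big(\partial_s^j\psi_i(p,s_i)\big)_{1\le i\le r,\ 0\le j<2k_i}\tag{3.1}$$
vanishes at $\bar p$ and has surjective derivative there. Moreover, $\partial_s^{2k_i}\psi_i(\bar p,s_i)>0$ for every $i$.

For a regular pair, the points $(s_i,X_i)$ are exactly the global minimizers of $\Phi(\bar p,\cdot)$ on $\{g=0\}$, and the minimum is zero. Near the $i$th point, the Morse lemma with parameters [15] writes the objective as $\psi_i(\bar p,s)+\|Y\|^2$. That point thus has order $2k_i$. The corresponding $t$-axis is the curve $s\mapsto(s,X_i(\bar p,s))$, which we call the *valley*.

Regularity is preserved if we multiply $\Phi$ by a positive constant, add a multiple of $g$ to it, or change the coordinates $X$ smoothly depending on $s$. It is also preserved by *adding squares*: introducing a new variable $X'$ and adding $c(X'-\omega(s,X))^2$, with $c>0$ and $\omega$ smooth.

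**Lemma 3.1** *Let $\Phi_\varepsilon$ and $g_\varepsilon$ be jointly smooth in $\varepsilon$ and their other arguments, and let $(\Phi_0,g_0)$ be regular at $\bar p$. Suppose that the sets $\{g_\varepsilon=0,\ \Phi_\varepsilon(p,\cdot)\le0\}$ lie in a fixed compact set for $(\varepsilon,p)$ near $(0,\bar p)$.*

*Then there is a smooth curve $p(\varepsilon)$ with $p(0)=\bar p$ such that $(\Phi_\varepsilon,g_\varepsilon)$ is regular at $p(\varepsilon)$ for all small $\varepsilon$. The valleys depend smoothly on $\varepsilon$.*

*Proof* Near $X_i$, write $\{g_\varepsilon(s,\cdot)=0\}$ as a graph over a fixed small ball. By (R2), the objective is strongly convex in this chart for $(\varepsilon,p,s)$ near $(0,\bar p,s_i)$. By the implicit function theorem, its unique minimizer $X_i(\varepsilon,p,s)$ and its value $\psi_i(\varepsilon,p,s)$ are smooth.

By (R3), a second application of that theorem gives a curve $p(\varepsilon)$ on which the perturbed map (3.1) vanishes. Surjectivity and positivity in (R3) persist. Taylor's formula gives
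$$\psi_i(\varepsilon,p(\varepsilon),s)\ge c(s-s_i)^{2k_i}$$
on a fixed interval about $s_i$, with $c>0$.

A fixed neighborhood of $(s_i,X_i)$ therefore contains exactly one feasible point with nonpositive value. If there were such points outside these neighborhoods for arbitrarily small $\varepsilon$, compactness would give a limit contradicting (R1). $\square$

The next lemma is the core of the construction. We use $m$ variables to hold the powers $s,\dots,s^m$. A single quadratic constraint then lets us multiply the squares of $d$ other variables by $s^m$ all at once. Eliminating those variables produces a rational function of degree about $md$.

**Lemma 3.2** *Let $n\ge8$, $\sum_ik_i\le\lfloor n/4\rfloor^2$ and $A>0$. There are quadratic polynomials $B$ and $C_p$ on $\mathbb R^{n-1}$, with $C_p$ depending smoothly on a parameter $p$, such that the pair*
$$\Phi(p,s,u)=As^2+2sB(u)+C_p(u),\qquad g(u)=\|u\|^2-1\tag{3.2}$$
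*is regular at some value of $p$.*

*Proof* Put $n_0=\lfloor n/4\rfloor$, $m=2n_0$ and $d=n_0-2$.

*Step 1: a rational function.* Let $p$ range over the real polynomials of degree at most $2n_0^2$ that are close to
$$\bar p(s)=(4s^2+1)^{n_0^2-\sum_ik_i}\prod_{i=1}^r(s-s_i)^{2k_i}.$$
Define
$$V_p(s)=\frac{p(s)}{\prod_{j=1}^d(s^m+j)}.$$
By partial fractions, $V_p$ is a polynomial of degree at most $2n_0^2-md=2m$ plus $\sum_jR_j/(s^m+j)$, where $\deg R_j<m$.

The roots of $s^m+j$ are simple, nonreal and of modulus at least one. Hence $p$, and therefore $R_j$, vanishes at none of them. At the $m/2$ roots in the upper half-plane, choose square roots of $-R_j$ that depend smoothly on $p$. Interpolating these values and their conjugates gives a real polynomial $b_j$ of degree less than $m$ such that $s^m+j$ divides $R_j+b_j^2$. Consequently,
$$V_p(s)=b_0(s)-\sum_{j=1}^d\frac{b_j(s)^2}{s^m+j},\qquad\deg b_0\le2m,\tag{3.3}$$
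with all coefficients smooth in $p$.

*Step 2: one quadratic constraint.* Write $\zeta(s)=(s,\dots,s^m)$. Choose affine functions $\hat b_1,\dots,\hat b_d$ and a quadratic polynomial $\hat b_0$ on $\mathbb R^m$, smoothly in $p$, such that $\hat b_j(\zeta(s))=b_j(s)$. For $Z=(\varrho,\eta,\zeta)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$, define the quadratic polynomials
$$Q_p(Z)=(1+\zeta_m)\varrho+\sum_{j=1}^d\big[(j-1)\eta_j^2+2\eta_j\hat b_j(\zeta)\big]+\hat b_0(\zeta),$$
$$g_\delta(Z)=\delta^2(\varrho^2+\|\zeta\|^2)+\|\eta\|^2-\varrho .$$

First substitute $\zeta=\zeta(s)$ in both functions and take $X=(\varrho,\eta)$. By (3.3),
$$Q_p(\varrho,\eta,\zeta(s))=V_p(s)+\sum_{j=1}^d(s^m+j)\Big(\eta_j+\frac{b_j(s)}{s^m+j}\Big)^2+(1+s^m)(\varrho-\|\eta\|^2).\tag{3.4}$$
For $\delta=0$, the last term vanishes on the constraint. The pair is then regular at $\bar p$, with $\psi_i=V_p$. Surjectivity in (R3) follows from Hermite interpolation, because $\sum_i2k_i\le2n_0^2$.

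For any $\delta$, the constraint implies $\varrho\ge\|\eta\|^2$. If (3.4) is nonpositive, then $p(s)\le0$, which bounds $s$ uniformly for $p$ near $\bar p$. Formula (3.4) then bounds $\eta$ and $\varrho$.

By Lemma 3.1, we may fix $\delta>0$ for which the pair is regular at a nearby parameter. In the space of all $Z$, the set $\{g_\delta=0\}$ is an ellipsoid.

*Step 3: freeing the powers of $s$.* Introduce $\sigma\in\mathbb R^m$ and define $\zeta$ by
$$\zeta_0=1,\qquad\zeta_j=s\zeta_{j-1}+\varepsilon_1\sigma_j\quad(1\le j\le m).$$
Consider the objective $\|\sigma\|^2+Q_p(Z)$ and the constraint $g_\delta(Z)=0$. For $\varepsilon_1=0$, this is the pair of Step 2 with squares added.

On the constraint, $Z$ is bounded. A nonpositive objective then bounds $\sigma$, and hence also $s=\zeta_1-\varepsilon_1\sigma_1$. By Lemma 3.1, we may fix $\varepsilon_1>0$ for which the pair is regular at a nearby parameter.

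Now use $\zeta$ instead of $\sigma$ as a variable, and subtract $s^2g_\delta/(\varepsilon_1\delta)^2$ from the objective. It becomes
$$\begin{aligned}
&\varepsilon_1^{-2}\sum_{j=1}^m(\zeta_j-s\zeta_{j-1})^2+Q_p(Z)-\frac{s^2g_\delta(Z)}{(\varepsilon_1\delta)^2}\\
&\qquad=\big(A_0-\|L(Z)\|^2\big)s^2+2sB^0(Z)+C^0_p(Z),
\end{aligned}\tag{3.5}$$
where $B^0$ and $C^0_p$ are quadratic and
$$A_0=\varepsilon_1^{-2}\Big(1+\frac1{4\delta^4}\Big),\qquad L(Z)=\varepsilon_1^{-1}\Big(\varrho-\frac1{2\delta^2},\ \frac\eta\delta,\ \zeta_m\Big)\in\mathbb R^{d+2}.$$
The left side of (3.5) shows that
$$A_0-\|L(Z)\|^2\ge\varepsilon_1^{-2}\qquad\text{whenever }g_\delta(Z)\le0.\tag{3.6}$$

*Step 4: a constant leading coefficient.* The dimensions of $Z$ and $L$ add up to $m+2d+3=4n_0-1\le n-1$. Append zero components to $L$ so that they add up to $n-1$.

Introduce a vector $\omega$ of the same length as $L$. Add $\|\omega+sL(Z)\|^2$ to (3.5), and impose
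$$g_\delta(Z)+\varepsilon_2^2\|\omega\|^2=0.\tag{3.7}$$
For $\varepsilon_2=0$, we have only added squares. For any $\varepsilon_2$, (3.7) puts $Z$ in the solid ellipsoid $\{g_\delta\le0\}$. A nonpositive objective then bounds $s$ by (3.6), and hence bounds $\omega$. Lemma 3.1 gives a regular pair with $\varepsilon_2>0$.

Its objective is
$$A_0s^2+2s\big(B^0(Z)+\langle\omega,L(Z)\rangle\big)+C_p^0(Z)+\|\omega\|^2,$$
and (3.7) is an ellipsoid in $\mathbb R^{n-1}$. Map this ellipsoid affinely onto the unit sphere and multiply the objective by $A/A_0$. This gives (3.2). $\square$

**Theorem 3.1** *Let $n\ge8$ and $\epsilon>0$, and let $k_1,\dots,k_r$ be positive integers with $\sum_ik_i\le\lfloor n/4\rfloor^2$. Let $\xi$ be uniform on $\Omega=[-\sqrt3,\sqrt3]$. There is a problem of the form (1.2), with $M$ and $q$ affine in $\xi$ and*
$$\|M(\xi)-I\|\le\epsilon\qquad\text{for all }\xi\in\Omega,$$
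*whose ERM model (2.1) has exactly $r$ global optimal solutions. They have orders $2k_1,\dots,2k_r$ and satisfy $x-y\notin\mathcal K^n\cup-\mathcal K^n$. The function $\mathbb E\|F(\cdot,\xi)\|^2$ is strongly convex.*

*Proof* We start from a model with a sphere of solutions and perturb it so that (3.2) appears at second order.

*Step 1: a sphere of solutions.* Fix $0<\kappa<1/5$ and put $a=2+5\kappa$. Let
$$U_0(x)=\frac{4\kappa x_1^2-2(a+2)x_1}{1-4\kappa}+\frac{\kappa\|x_2\|^2}{1-\kappa},$$
$$\Theta_0=\|v\|^2+4v_1+U_0(x)+\|x-[v]_+\|^2+\frac{(a+2)^2}{1-4\kappa}+a+2 .$$
Write $P=[v]_+$ and $P'=P-v$. Completing squares gives
$$\begin{aligned}
\Theta_0={}&\frac{(x_1-a-2-(1-4\kappa)P_1)^2}{1-4\kappa}+\frac{\|x_2-(1-\kappa)P_2\|^2}{1-\kappa}\\
&+\Big[(1+4\kappa)P_1^2+(1+\kappa)\|P_2\|^2-2aP_1+\|P'\|^2-4P_1'+a+2\Big].
\end{aligned}\tag{3.8}$$

If $v\in\mathcal K^n$, then $P'=0$ and the bracket is at least
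$$a+2-\frac{a^2}{1+4\kappa}=\frac{\kappa-5\kappa^2}{1+4\kappa}>0.$$
If $v\in-\mathcal K^n$, then $P=0$ and the bracket is at least $5\kappa$. Since $\Theta_0$ also dominates a strongly convex quadratic polynomial, there is $c>0$ such that
$$\Theta_0\ge c(1+\|x\|^2+\|v\|^2)\qquad\text{for }v\in\mathcal K^n\cup-\mathcal K^n.\tag{3.9}$$
In the remaining region (2.4), the bracket equals $a(\alpha-1)^2+2(\beta-1)^2$.

*Step 2: the perturbation.* Apply Lemma 3.2 with $A=2a/(a+2)$. Choose an affine map $G:\mathbb R^{n-1}\to\mathbb R^{n-1}$ such that $\langle u,G(u)\rangle=B(u)$ on the unit sphere. This is possible because the constant term of $B$ can be multiplied by $\|u\|^2$. With $\tilde x=x_2/(1-\kappa)$, set
$$\Theta_{\varepsilon,p}=\Theta_0+2\varepsilon\langle v_2-2\tilde x,G(\tilde x)\rangle+\varepsilon^2\Big[C_p(\tilde x)+\frac{4\|G(\tilde x)\|^2}{1-\kappa}\Big].\tag{3.10}$$
By (3.9), this function is positive for $v\in\mathcal K^n\cup-\mathcal K^n$ when $\varepsilon$ is small, locally uniformly in $p$.

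In the region (2.4), introduce coordinates by
$$\alpha=1+\varepsilon\alpha',\quad\beta=1+\varepsilon\beta',\quad x_1=a+2+(1-4\kappa)\alpha+\varepsilon\chi_1,\quad\tilde x=\alpha u+\varepsilon\chi_2,\tag{3.11}$$
and put $s=\beta'-\alpha'$ and $s'=a\alpha'+2\beta'$. Then
$$a\alpha'^2+2\beta'^2=As^2+\frac{s'^2}{a+2},\qquad v_2-2\tilde x=\varepsilon(su-2\chi_2).$$
Thus $\Theta_{\varepsilon,p}=\varepsilon^2\Phi_\varepsilon$, where
$$\begin{aligned}
\Phi_\varepsilon={}&As^2+\frac{s'^2}{a+2}+\frac{\chi_1^2}{1-4\kappa}+(1-\kappa)\|\chi_2\|^2\\
&+2\langle su-2\chi_2,G(\tilde x)\rangle+C_p(\tilde x)+\frac{4\|G(\tilde x)\|^2}{1-\kappa}
\end{aligned}$$
and $\tilde x=u+\varepsilon(\alpha'u+\chi_2)$. This formula defines a smooth function for all values of $\varepsilon$, $s$ and $X=(u,s',\chi_1,\chi_2)$.

For $\varepsilon=0$ and $\|u\|=1$, we have
$$\Phi_0=As^2+2sB(u)+C_p(u)+\frac{s'^2}{a+2}+\frac{\chi_1^2}{1-4\kappa}+(1-\kappa)\Big\|\chi_2-\frac{2G(u)}{1-\kappa}\Big\|^2.\tag{3.12}$$
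This is (3.2) with squares added.

For a fixed unit vector $u$, the function $\Phi_\varepsilon$ is quadratic in $(s,s',\chi_1,\chi_2)$. Its Hessian is within $O(\varepsilon)$ of a fixed positive definite matrix, and its other coefficients are bounded. Hence Lemma 3.1 applies.

For small $\varepsilon>0$, the resulting $r$ minimizers have $\alpha,\beta>0$. Therefore $\Theta_{\varepsilon,p(\varepsilon)}$ is nonnegative on $\mathbb R^{2n}$ and has exactly $r$ zeros, of the required orders.

*Step 3: the stochastic problem.* Put $F_0(x,y)=x-y+(2,\varepsilon G(\tilde x))$. By (3.10), the function $\Theta_{\varepsilon,p(\varepsilon)}-\|F_0\|^2-\|\phi_0\|^2$ equals, up to a constant,
$$U_0(x)-4\varepsilon\langle\tilde x,G(\tilde x)\rangle+\varepsilon^2\Big[C_{p(\varepsilon)}(\tilde x)+\frac{3+\kappa}{1-\kappa}\|G(\tilde x)\|^2\Big].\tag{3.13}$$
This is a quadratic polynomial in $x$ alone. Its matrix is
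$$\operatorname{diag}\Big(\frac{4\kappa}{1-4\kappa},\frac{\kappa}{1-\kappa}I\Big)+O(\varepsilon),$$
which is positive definite for small $\varepsilon$. Let $S$ be its square root. Up to a constant, (3.13) equals $\|F_1(x)\|^2$, where $F_1(x)=Sx+b$ for a suitable vector $b$.

Set $F=F_0+\xi F_1$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, its ERM objective differs from $\Theta_{\varepsilon,p(\varepsilon)}$ by a constant. The map $(x,y)\mapsto(F_0,F_1)$ is an affine bijection, so $\mathbb E\|F\|^2$ is strongly convex.

Finally, $M(\xi)=I+\xi S+O(\varepsilon)$. Choosing first $\kappa$ and then $\varepsilon$ small gives $\|M(\xi)-I\|\le\epsilon$. $\square$

**Remark 3.1** Taking $r=\lfloor n/4\rfloor^2$ and all $k_i=1$ gives $\lfloor n/4\rfloor^2$ nondegenerate global solutions. Near each of them, $\theta_\mu^N\to\theta$ in $C^2$ with probability one as $\mu\to0$ and $N\to\infty$. Each is therefore a limit of strict local minimizers of (2.3).

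**Theorem 3.2** *For every affine problem (1.1), with any $l$, the ERM model has at most $8n^2+3$ strict local minimizers.*

*Proof* By Lemma 2.1, it suffices to consider a quadratic polynomial $h$ on $\mathcal C$. Take any finite collection of its strict local minimizers. Surround them by disjoint closed balls, in each of which the center is the unique minimizer on $\mathcal C$.

After a sufficiently small generic linear perturbation, each ball still contains a local minimizer in its interior. Unless that point is the origin, it gives a nonsingular, hence isolated, solution of the Lagrange system of its stratum.

By Lemma 2.2, the number of isolated solutions of (2.5) is at most the coefficient of $U^nT^2$ in
$$(U+2T)^n(2U+T)(2U),$$
which is $8n^2-4n$. Each boundary stratum contributes at most $2n$, the coefficient of $U^nT$ in $(U+T)^n(2U)$. The two interior strata and the origin contribute at most one each. The sum is $8n^2+3$. $\square$

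## 4 Rate of convergence

We now concentrate all the degeneracy at one solution. For a random sequence $R_N\ge0$, the notation $R_N\asymp_P\rho_N$ means that both $R_N/\rho_N$ and $\rho_N/R_N$ are bounded in probability as $N\to\infty$.

**Theorem 4.1** *Let $n\ge8$, $\epsilon>0$ and $k=\lfloor n/4\rfloor^2$. The problem in Theorem 3.1 can be chosen to have a unique ERM solution $w^*$, of order $2k$, with the following properties.*

(a) *There are $c,C>0$ such that, for all small $\mu>0$, every global solution $w(\mu)$ of (2.2) satisfies*
$$c\mu^{2/(2k-1)}\le\|w(\mu)-w^*\|\le C\mu^{2/(2k-1)}.$$

(b) *Let $\mu_N\ge0$ be any deterministic sequence tending to zero, and let $w_N$ be measurable global solutions of (2.3) with $\mu=\mu_N$. Then $w_N\to w^*$ with probability one, and*
$$\|w_N-w^*\|\asymp_P\big(\mu_N^2+N^{-1/2}\big)^{1/(2k-1)}.$$

(c) *There is $c>0$ such that, for every large $N$, there is a second law of $\xi$ on $\Omega$ with the following property. Keep $F$ fixed, and take any estimator based on $F$ and $N$ samples. Under at least one of the two laws, its distance from the corresponding ERM solution set is at least $cN^{-1/(4k-2)}$ with probability at least $3/8$.*

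*Proof* Use the construction of Theorem 3.1 with $r=1$ and $k_1=k$.

*Step 1: smoothing and sampling act along the valley.* In the region (2.4), $\phi_\mu$ is smooth in $(\mu^2,x,y)$ up to $\mu=0$. The spectral decomposition gives
$$\phi_\mu=\phi_0-\frac{\mu^2}4\Big[\frac{(1,u)}\alpha+\frac{(1,-u)}\beta\Big]+O(\mu^4).$$
Hence, locally in $C^2$,
$$\theta_\mu=\theta-\frac{\mu^2}2(H-2)+O(\mu^4),\qquad H=\frac{x_1+\langle x_2,u\rangle}\alpha+\frac{x_1-\langle x_2,u\rangle}\beta.\tag{4.1}$$
We claim that, if $\varepsilon$ in (3.10) is small enough, both $H$ and $\|F_1\|^2$ have nonzero derivative along the valley at $w^*$.

In the coordinates (3.11), each of these functions is a constant plus $\varepsilon$ times a function that is smooth up to $\varepsilon=0$. For $\|F_1\|^2$, this follows from (3.13). By Lemma 3.1, it suffices to differentiate the coefficients of $\varepsilon$ along the valley of (3.12). On that valley,
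$$s'=0,\qquad\chi_1=0,\qquad\chi_2=\frac{2G(u)}{1-\kappa},\qquad\alpha'=-\frac{2s}{a+2}.$$
Its value function satisfies $\psi'(s)=2As+2B(u(s))$. Since $k\ge2$, we have $\psi''(s_1)=0$, so the derivative of $B(u(s))$ at $s_1$ is $-A$.

The coefficient of $\varepsilon$ in $H$ is
$$-(4+8\kappa)\alpha'-(4+2\kappa)\beta'+2\chi_1=-2\kappa s-2s'+2\chi_1 .$$
Its derivative along the valley is $-2\kappa\ne0$.

The coefficient of $\varepsilon$ in (3.13), restricted to the valley, is
$$(-8+32\kappa+6\kappa^2)\alpha'-4(1-\kappa)B(u).$$
Its derivative at $s_1$ is $(32-40\kappa-52\kappa^2)/(4+5\kappa)$, which is positive for $\kappa<1/5$. This proves the claim.

Fix such an $\varepsilon$. There are then coordinates $(t,Y)$ centered at $w^*$ in which
$$\theta=\theta(w^*)+t^{2k}+\|Y\|^2,\qquad\partial_tH(w^*)\neq0,\qquad\partial_t\|F_1\|^2(w^*)\ne0.\tag{4.2}$$

*Step 2: perturbed solutions.* Every objective considered below has the form
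$$\|F_0\|^2+2m_1\langle F_0,F_1\rangle+m_2\|F_1\|^2+\|\phi_\mu\|^2,\qquad(m_1,m_2,\mu)\to(0,1,0).$$
These functions are eventually uniformly coercive and converge locally uniformly to $\theta$. Their global minimizers therefore tend to $w^*$.

Write such an objective near $w^*$ as $\theta+\rho f$, with $\rho\to0$. If $f$ stays bounded in $C^2$, stationarity and (4.2) give
$$2k\,t^{2k-1}=-\rho\big(\partial_tf(w^*)+o(1)\big),\qquad Y=O(\rho).\tag{4.3}$$
If the $C^2$ norm of $f$ is only bounded in probability, the same relations hold with $o_P$ and $O_P$. In either case, the distance to $w^*$ is comparable to $|t|+\|Y\|$.

Part (a) follows from (4.1)–(4.3) with $\rho=\mu^2$.

*Step 3: sampling.* In (b), $m_1$ and $m_2$ are the first two sample moments. They converge almost surely, so $w_N\to w^*$ almost surely. Moreover, $\sqrt N(m_1,m_2-1)$ converges in law to a centered normal vector with covariance $\operatorname{diag}(1,4/5)$.

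Take $\rho=\mu_N^2+N^{-1/2}$. Every subsequence has a further subsequence on which $\mu_N^2/\rho$ converges to some $\vartheta\in[0,1]$. Along it, $\partial_tf(w^*)$ converges in law to
$$-\tfrac12\vartheta\,\partial_tH(w^*)+(1-\vartheta)\Gamma,$$
where $\Gamma$ is a centered normal variable. Its variance is positive by (4.2).

The limit is thus either a nonzero constant or a nondegenerate normal variable, so it has no atom at zero. Now (4.3) proves (b).

*Step 4: arbitrary estimators.* Let the second law have density $1+\delta_N(\xi^2-1)$ with respect to the uniform law, where $\delta_N=1/(2\sqrt N)$. Its first two moments are $0$ and $1+4\delta_N/5$. Its ERM objective is therefore $\theta+\frac45\delta_N\|F_1\|^2$. By (4.2) and (4.3), all its solutions are at distance at least $2cN^{-1/(4k-2)}$ from $w^*$, for some $c>0$ and all large $N$.

The $\chi^2$-divergence between the two laws of the sample is
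$$\big(1+\tfrac45\delta_N^2\big)^N-1\le\exp(1/5)-1<\tfrac14 .$$
Their total variation distance is consequently at most $1/4$.

Consider the two events that the estimator is at distance less than $cN^{-1/(4k-2)}$ from the respective solution sets. They are disjoint, so their probabilities under the respective laws sum to at most $5/4$. One of these probabilities is at most $5/8$, which proves (c). $\square$

The next theorem shows that, up to a constant factor in the exponent, no isolated solution is flatter than this one.

**Theorem 4.2** *Let the problem (1.1) be affine, and let $\bar w$ be a strict local minimizer of $\theta$. Put $E=16n^2+16n+9$. There is $\gamma>0$ such that*
$$\theta(w)-\theta(\bar w)\ge\gamma\|w-\bar w\|^{E}$$
*for all $w$ near $\bar w$.*

*Proof* By Lemma 2.1, it suffices to treat a strict local minimizer $\bar c$ of a quadratic polynomial $h$ on $\mathcal C$. We may assume $h(\bar c)=0$. Choose a closed ball $D$ centered at $\bar c$ such that $h>0$ on $(\mathcal C\cap D)\setminus\{\bar c\}$. Choose $\eta_0>0$ such that $h>2\eta_0$ on $\mathcal C\cap\operatorname{bd}D$.

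For a linear function $\ell$ and $0<\eta<\eta_0$, put
$$\Lambda(\eta)=\max\{\ell(c-\bar c):c\in\mathcal C\cap D,\ h(c)\le\eta\}.$$
This function is nonnegative and nondecreasing, and it tends to zero with $\eta$. It suffices to prove $\Lambda(\eta)^E=O(\eta)$, since we can then take for $\ell$ the coordinate functions and their negatives.

*Step 1: a plane curve of bounded degree.* Let $h_j\to h$ be generic linear perturbations for the systems of $h-\tau\ell$. On a given stratum, consider the Lagrange system of $h_j-\tau\ell$, with $\tau$ as an unknown. Let $\mathcal Z$ be the union of the one-dimensional irreducible components of its complex solution set. By the full rank property in Sect. 2, every real solution belonging to the stratum lies on $\mathcal Z$.

The Zariski closure of the image of $\mathcal Z$ under $(\ell(c-\bar c),h_j(c))$ is a plane curve, possibly empty, together with finitely many points. A generic line meets this curve in as many points as its degree. Each of these points is the image of an isolated solution of the Lagrange system with the equation of the line appended. Here we use that a generic line avoids the images of the finitely many points where a component of $\mathcal Z$ meets another component of the solution set.

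Apply Lemma 2.2, placing $\tau$ in the same group as $P$. For (2.5), the degree of the curve is at most the coefficient of $U^{n+1}T^2$ in
$$(U+2T)^n(2U+T)(2U)(2U+2T),$$
which is $16n^2+8n+4$. The corresponding bound is $4n$ for each boundary stratum and $2$ for each interior stratum.

Take the union of these five curves and the line whose first coordinate is $-\ell(\bar c)$. It is the zero set of a nonzero polynomial $R_j$ of degree at most $E$. Normalize the coefficient vector of $R_j$ to have norm one.

*Step 2: the graph of $\Lambda$ lies on a limit curve.* Define $\Lambda_j$ as $\Lambda$, with $h_j$ in place of $h$. Fix $\eta\in(0,\eta_0)$. For large $j$, the maximum defining $\Lambda_j(\eta)$ is attained at a point $c$ interior to $D$.

If $\ell(c)=0$, then $(\Lambda_j(\eta),\eta)$ lies on the added line. Otherwise $c\ne0$, and $\ell$ has nonzero derivative along the ray through $c$, which lies in the stratum of $c$. Optimality then forces $h_j(c)=\eta$. It also forces $dh_j=\tau\,d\ell$ on the tangent space of the stratum, for some real $\tau$. Thus $c$ gives a point of $\mathcal Z$.

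Each $j$ contributes only finitely many image points off the curves. Hence, for every $\eta$ outside a countable set,
$$R_j(\Lambda_j(\eta),\eta)=0\qquad\text{for all large }j.$$

With $e_j=\max_D|h_j-h|$, we have $\Lambda(\eta-e_j)\le\Lambda_j(\eta)\le\Lambda(\eta+e_j)$ for large $j$. Thus $\Lambda_j\to\Lambda$ at every continuity point of $\Lambda$. Passing to a subsequence, we obtain $R_j\to R\neq0$, where $\deg R\le E$ and $R(\Lambda(\eta),\eta)=0$ outside a countable set.

*Step 3: the growth bound.* Divide $R$ by a power of its second variable so that $R(\cdot,0)$ is not identically zero. There are $c_1,c_2>0$ such that, for small $\eta$ outside the countable set,
$$c_1\Lambda(\eta)^E\le|R(\Lambda(\eta),0)|=|R(\Lambda(\eta),0)-R(\Lambda(\eta),\eta)|\le c_2\eta .$$
Monotonicity extends the bound to all small $\eta$. $\square$

**Corollary 4.1** *Let the problem be affine and let $\mu_N\to0$. Suppose that measurable global solutions $w_N$ of (2.3) converge with probability one to an isolated global solution $\bar w$ of (2.1). Then*
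$$\|w_N-\bar w\|=O_P\big((\mu_N+N^{-1/2})^{1/E}\big).$$
*Likewise, global solutions of (2.2) that converge to $\bar w$ satisfy $\|w(\mu)-\bar w\|=O(\mu^{1/E})$.*

*Proof* Let $\Delta_N$ be the maximum of $|\theta^N_{\mu_N}-\theta|$ on a small closed ball about $\bar w$. The coefficients of $\|F(\cdot,\xi)\|^2$ are bounded, and $\|\phi_\mu-\phi_0\|\le\mu$. Hence $\Delta_N=O_P(\mu_N+N^{-1/2})$.

Once $w_N$ lies in the ball, optimality gives $\theta(w_N)-\theta(\bar w)\le2\Delta_N$, and Theorem 4.2 applies. The proof for (2.2) is the same without the sampling term. $\square$

## 5 Examples

**Example 5.1** The unperturbed model in Theorem 3.1 is explicit. For $\kappa=1/8$ and $\xi$ uniform on $[-\sqrt3,\sqrt3]$, it is given by
$$F(x,y,\xi)=\begin{pmatrix}x_1+2+\xi\,(x_1-37/4)-y_1\\ (1+\xi/\sqrt7)\,x_2-y_2\end{pmatrix}.$$
By (3.8), its ERM solutions are exactly
$$x=\big(\tfrac{41}8,\tfrac78u\big),\qquad y=\big(\tfrac{41}8,-\tfrac98u\big),\qquad\|u\|=1.$$
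The word "strict" therefore cannot be removed from Theorem 3.2.

**Example 5.2** Let $n=100$ and $\epsilon=0.01$. Theorem 3.1 gives a problem whose ERM model has exactly $625$ global solutions, although every scenario is strongly monotone and has exactly one solution.

Theorem 4.1 gives another such problem with a unique ERM solution. Its smoothing error has order $\mu^{2/1249}$, and its sampling error has order $N^{-1/2498}$ even without smoothing.

## 6 Results and discussion

For affine data on one second-order cone, the largest possible number of isolated solutions of the ERM model of [1] is $\Theta(n^2)$. At an isolated solution, the convergence theorems for global solutions in [1] can be strengthened to Hölder rates in $\mu$ and $1/N$. The best exponent valid for all such problems is $\Theta(n^{-2})$. Requiring every scenario matrix to be close to the identity changes neither order, and replacing sample averaging by another estimator does not improve the worst-case order of the exponent.

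The leading constants of $n^2$ remain undetermined. Our upper bounds concern isolated solutions and strict local minimizers only. The lower bounds on rates are asymptotic for each fixed problem, and we have not estimated their multiplicative constants or the small parameters of the construction.

## References

1. Luo, M., Zhang, Y.: Smoothing sample average approximation method for solving stochastic second-order-cone complementarity problems. J. Inequal. Appl. (2018)
2. Chen, X., Fukushima, M.: Expected residual minimization method for stochastic linear complementarity problems. Math. Oper. Res. 30, 1022–1038 (2005)
3. Lin, G.H., Luo, M.J., Zhang, D., Zhang, J.: Stochastic second-order-cone complementarity problems: expected residual minimization formulation and its applications. Math. Program. 165, 197–233 (2017)
4. Wang, G., Zhang, J., Zeng, B., Lin, G.H.: Expected residual minimization formulation for a class of stochastic linear second-order cone complementarity problems. Eur. J. Oper. Res. 265 (2018)
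5. Ye, J.J., Zhou, J.: Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems. arXiv:1706.04723
6. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
7. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. 4, 159–176 (1994)
8. Jiang, R., Li, X.: Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. arXiv:1911.11955
9. Li, G., Mordukhovich, B.S., Pham, T.S.: New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. Math. Program. 153 (2015)
10. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. 38, 213–221 (1999)
11. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity 14, 20–52 (2005)
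12. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. 20, 485–502 (2009)
13. Gwoździewicz, J.: The Łojasiewicz exponent of an analytic function at an isolated zero. Comment. Math. Helv. 74, 364–375 (1999)
14. Paterson, M.S., Stockmeyer, L.J.: On the number of nonscalar multiplications necessary to evaluate polynomials. SIAM J. Comput. 2, 60–66 (1973)
15. Arnold, V.I., Gusein-Zade, S.M., Varchenko, A.N.: Singularities of Differentiable Maps, vol. I. Birkhäuser, Boston (1985)
16. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
17. Eltzner, B., Huckemann, S.F.: A smeary central limit theorem for manifolds with application to high-dimensional spheres. Ann. Statist. 47 (2019)
18. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput. 24, 101–113 (1987)
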